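# The Price of Unknown Non-stationarity in Adversarial Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study dynamic regret in episodic linear MDPs with an unknown transition and arbitrary full-information losses chosen by an adaptive adversary. The existing bound adds an exploration term, due to the transition, to an adaptation term, due to the non-stationarity $\bar P_K$, and needs no knowledge of $\bar P_K$. We ask whether the two terms can be optimized separately, and whether ignorance of $\bar P_K$ is really free. Both answers are negative.

For fixed dimension and horizon, $S$ states and $K\ge S^5$ episodes, we determine all attainable guarantees up to logarithmic factors. A bound $F(\bar P_K)$ is attainable if and only if $F(P)\ge\sqrt{K(1+P)}$ and $F(0)F(P)\ge K\min\{P,\sqrt S\}$ for all $P$. Consequently, the product of the exploration and adaptation coefficients is at best $S^{1/4}$. A learner who knows either the transition or $\bar P_K$ attains $\sqrt{K(1+\bar P_K)}$, while a learner who knows neither loses a factor $S^{1/8}$. The upper bound comes from an online ensemble whose meta-learner uses a bandit estimator, even though the losses are fully revealed.

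## Introduction

In an adversarial Markov decision process (MDP), the dynamics are fixed while the losses change arbitrarily between episodes (Even-Dar, Kakade, and Mansour 2009). No single policy need be good throughout, so it is natural to compare the learner's policies $\pi_k$ with an arbitrary sequence $\pi_k^c$. This gives the *dynamic regret*
$$\text{D-Reg}_K=\sum_{k=1}^K L_k(\pi_k)-\sum_{k=1}^K L_k(\pi_k^c),\tag{1}$$
where $L_k$ is the expected loss in episode $k$. Guarantees scale with the path length $\bar P_K$ of the comparator's occupancy measures.

When the transition is known, the optimal rate $\sqrt{K(1+\bar P_K)}$ can be reached without knowing $\bar P_K$ (Zhao, Li, and Zhou 2022). Li, Zhao, and Zhou (2024a) treat an unknown transition by separating the two uncertainties. For linear MDPs with dimension $d$, horizon $H$, $S$ states and arbitrary losses, they obtain
$$\widetilde{\mathcal O}\Big(\underbrace{dHS\sqrt K}_{\text{exploration}}+\underbrace{\sqrt{HK(H+\bar P_K)}}_{\text{adaptation}}\Big).\tag{2}$$
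They give the same bound for linear mixture MDPs and leave the factor $S$ open in both models. They later removed it for linear mixture MDPs (Li, Zhao, and Zhou 2024b).

These results suggest that each uncertainty has its own price and that the prices add. We ask whether this is true of the problem itself:

> *Can exploration and adaptation be optimized separately? If not, what is prior knowledge of the non-stationarity worth?*

We show that in linear MDPs the two costs trade off, and we determine the whole trade-off. Fix $d$ and $H$, let $K\ge S^5$, and ignore logarithms. The optimal guarantees form the family
$$\Big(C+\frac{\min\{\bar P_K,\sqrt S\}}{C}+\sqrt{\bar P_K}\Big)\sqrt K,\qquad 1\le C\le S^{1/4}.$$
At $C=1$ the static regret has no polynomial dependence on $S$, but adaptation is expensive. At $C=S^{1/4}$ adaptation is optimal, and the factor $S$ in (2) becomes $S^{1/4}$. The table gives the best factor in front of $\sqrt{K(1+\bar P_K)}$.

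| | $\bar P_K$ known | $\bar P_K$ unknown |
|---|---|---|
| Transition known (Zhao, Li, and Zhou 2022) | $1$ | $1$ |
| Transition unknown (this work) | $1$ | $S^{1/8}$ |

The lower bound uses losses that are correlated with the learner's current error about the transition. Seeing such a loss in full does not reveal its expectation, so the learner faces a bandit problem. Each such loss also leaks part of the error, and the adversary can repeat the attack about $\sqrt S$ times.

The upper bound has two ingredients. The first is a transition estimator whose cumulative squared error on adaptively chosen value functions is $\widetilde{\mathcal O}(\sqrt S)$. The second is an ensemble that obtains the better of a model-based guarantee and a bandit guarantee.

After reviewing related work and the setup, we present the ensemble, apply it to linear MDPs, and derive the characterization. All proofs are in the appendix.

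## Related Work

**Adversarial Linear MDPs.** For static regret with full information, Zhong and Zhang (2023) obtain a $K^{3/4}$ rate without assuming linear losses. Sherman et al. (2023) and Cassel and Rosenberg (2024) obtain $\sqrt K$ for linear losses. Liu, Wei, and Zhou (2026) give an efficient $\sqrt K$ algorithm for oblivious linear losses under bandit feedback. These works use a fixed comparator.

**Dynamic Regret.** Ensembles over step sizes adapt to an unknown path length in online convex optimization (Zhang, Lu, and Zhou 2018) and in MDPs (Zhao, Li, and Zhou 2022; Li, Zhao, and Zhou 2024a,b). To our knowledge, (2) is the best previous bound for linear MDPs with arbitrary losses. The lower bound accompanying it does not involve $S$.

**The Cost of Adaptivity.** The closest lower bound is due to Marinov and Zimmert (2021). For bandits against an adaptive adversary, they show that static regret $C\sqrt K$ forces regret of order $m\sqrt K/C$ against $m$ switches. Qian and Wei (2026) and Zhang (2026) study the oblivious case. We borrow from Marinov and Zimmert the use of a safe action and of phases that end once the learner has explored enough. Our task is to produce this effect when the losses are fully revealed and the transition never changes. Our randomized losses are similar in spirit to fingerprinting attacks (Steinke and Ullman 2015).

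## Problem Setup

**Episodic Linear MDPs.** We use the model of Li, Zhao, and Zhou (2024a), which is that of Jin et al. (2020) without linearity of the losses. The $S$ states form layers $\mathcal S_1,\dots,\mathcal S_{H+1}$, with a single initial state $s_1$ and a single terminal state. The action set $\mathcal A$ has size $A$. Write $\mathcal Z_h=\mathcal S_h\times\mathcal A$ and $\mathcal Z=\bigcup_{h\le H}\mathcal Z_h$.

From $z\in\mathcal Z_h$, the next state has law $\mathbb P(\cdot\mid z)=\mu_h^*\phi(z)$ on $\mathcal S_{h+1}$. The features $\phi(z)\in\mathbb R^d$ are known and have norm at most one. The matrices $\mu_h^*$ are unknown and satisfy $\|v^\top\mu_h^*\|_2\le B$ whenever $\|v\|_\infty\le1$, for a known $B\ge1$. Averaging over sign vectors gives $\|\mu_h^*\|_F\le B$.

**Protocol.** There are $K\ge2$ episodes. In episode $k$, the learner selects a policy $\pi_k$ and the environment selects $\ell_k:\mathcal Z\to[0,1]$. The learner then observes a trajectory $z_{k,h}=(s_{k,h},a_{k,h})$, $h\le H$, followed by all of $\ell_k$.

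The environment is *adaptive*: it may use $\mathbb P$, private randomness and all earlier episodes. The regret decomposition behind (2) holds pathwise and so allows such environments. We write $\mathbb E_k$ for expectation over trajectory $k$, given the past, $\pi_k$ and $\ell_k$.

**Dynamic Regret.** Let $q_k(z)$ and $q_k^c(z)$ be the probabilities that $\pi_k$ and $\pi_k^c$ visit $z$. Then $\text{D-Reg}_K=\sum_k\langle q_k-q_k^c,\ell_k\rangle$. The comparators may be chosen in hindsight. Their path length is
$$\bar P_K=\sum_{h=1}^H\bar P_{K,h},\qquad \bar P_{K,h}=\sum_{k=2}^K\sum_{z\in\mathcal Z_h}|q_k^c(z)-q_{k-1}^c(z)|.$$

**Notation.** The inner product restricted to $\mathcal Z_h$ is $\langle\cdot,\cdot\rangle_h$. We write $\mathbb PV(z)=\sum_{s'}\mathbb P(s'\mid z)V(s')$ and $(\pi f)(s)=\sum_a\pi(a\mid s)f(s,a)$. Functions of $s$ are also regarded as functions of $(s,a)$. Given a confidence level $\zeta\in(0,1)$, put $\iota=4\log(4SAHKB/\zeta)$. The notation $\widetilde{\mathcal O}$ hides powers of $\iota$.

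## A General Framework

We run a separate ensemble in each layer. It maintains a distribution on $\mathcal Z_h$ with no flow constraints, and the policy is obtained by conditioning on the state. This is the specialist reduction of Freund et al. (1997).

**Policy Update.** Every update combines Prod (Cesa-Bianchi, Mansour, and Stoltz 2007) with fixed share (Herbster and Warmuth 1998). For a distribution $p$ on $n$ items and $t\in[-\frac12,\frac12]^n$ with $\langle p,t\rangle=0$, define the distribution
$$\mathrm{Share}(p,t)(i)=\Big(1-\frac1K\Big)p(i)\big(1+t(i)\big)+\frac1{nK}.$$

The meta-learner of layer $h$ has weights $p_k$ on two kinds of experts. Each expert $i$ proposes a distribution $y_{k,i}$ on $\mathcal Z_h$.

- There are $\lceil\log_2K\rceil$ *base-learners*, with step sizes $\eta_i=2^{-i}/(6H)$ for $i\ge1$.
- There is one *point expert* for each $z\in\mathcal Z_h$, which always proposes the point mass at $z$.

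**Two Gain Estimates.** The base-learners receive a gain $g_k:\mathcal Z\to\mathbb R$, which will be bounded but biased. The meta-learner receives a gain $\tilde r_k:\mathcal Z\to\mathbb R$, which will be noisy but nearly unbiased. For a learning rate $\eta$, we require
$$\max g_k-\min g_k\le6H,\qquad|\eta\tilde r_k|\le\tfrac12,\qquad\pi_k\tilde r_k=0.\tag{3}$$

> **Algorithm 1: Overall framework**
>
> Initialize all meta-learners and base-learners uniformly. For $k=1,\dots,K$:
>
> 1. In each layer, set $W_k=\sum_ip_k(i)y_{k,i}$ and $\pi_k(a\mid s)\propto W_k(s,a)$.
> 2. Play $\pi_k$, observe the trajectory and $\ell_k$, and compute $g_k$ and $\tilde r_k$.
> 3. Update each base-learner by $y_{k+1,i}=\mathrm{Share}\big(y_{k,i},\ \eta_i(g_k-\langle y_{k,i},g_k\rangle_h)\big)$.
> 4. Update each meta-learner by $p_{k+1}=\mathrm{Share}\big(p_k,\ (\eta\langle y_{k,i},\tilde r_k\rangle_h)_i\big)$.

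The last condition in (3) gives $\langle W_k,\tilde r_k\rangle_h=0$, so step 4 is well defined.

**Theorem 1.** *Assume (3), and define $f_k=\mathbb E_k[\tilde r_k-2\eta\tilde r_k^2]$ pointwise. With probability at least $1-\zeta/2$, for all layers and all comparator sequences,*
$$\sum_k\langle q_k^c,f_k\rangle_h\le\frac{2\iota(1+\bar P_{K,h})}{\eta},\tag{4}$$
$$\sum_k\langle q_k^c,g_k\rangle_h\le\frac{2\iota}{\eta}+\sum_k\max_{\mathcal Z_h}(g_k-f_k)+\mathcal O\Big(H\iota\sqrt{K(1+\bar P_{K,h})}\Big).\tag{5}$$

**Remark 1.** Bound (4) does not depend on the bias of $g_k$, but is linear in the path length. Bound (5) has the square-root dependence, but pays for that bias. Both hold in the same run, which produces the minimum in our final guarantee.

## The Linear MDP Case

We first estimate the transition and construct the two gains. We then state the upper and lower bounds.

**Transition Estimation.** We combine regression on the next state, as in Li, Zhao, and Zhou (2024a), with value-targeted regression (Ayoub et al. 2020). The latter gets weight $1/\sqrt S$, and the update follows the online Newton step (Hazan, Agarwal, and Kale 2007).

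Fix a layer and omit its index. Let $\mathcal M$ be the convex set of matrices $\mu$ such that $\|\mu\|_F\le B$ and $\mu\phi(z)$ is a distribution for every $z\in\mathcal Z_h$. Put
$$\phi_k=\phi(z_{k,h}),\qquad\Lambda_k=B^{-2}I+\sum_{j<k}\phi_j\phi_j^\top,\qquad\|D\|_\Lambda^2=\operatorname{tr}(D\Lambda D^\top).$$
Let $\delta_k$ be the indicator vector of $s_{k,h+1}$. Let $v_k:\mathcal S\to[0,1]$ be a target determined by the past, $\pi_k$ and $\ell_k$, restricted here to $\mathcal S_{h+1}$. Starting from any $\mu_1\in\mathcal M$, set
$$\mu_{k+1}=\arg\min_{\mu\in\mathcal M}\big\|\mu-\mu_k+J_k(\mu_k\phi_k-\delta_k)\phi_k^\top\Lambda_{k+1}^{-1}\big\|_{\Lambda_{k+1}},\qquad J_k=I+\frac{v_kv_k^\top}{\sqrt S}.\tag{6}$$
The estimated transition is $\widehat{\mathbb P}_k(\cdot\mid z)=\mu_k\phi(z)$. Its confidence width is
$$u_k(z)=\min\big\{1,\ \sqrt{26Sd\iota}\,\|\phi(z)\|_{\Lambda_k^{-1}}\big\}.$$

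**Lemma 1.** *With probability at least $1-\zeta/2$, the total variation distance between $\widehat{\mathbb P}_k(\cdot\mid z)$ and $\mathbb P(\cdot\mid z)$ is at most $u_k(z)$ for all $k$ and $z$, and*
$$\sum_k\langle q_k,u_k^2\rangle=\widetilde{\mathcal O}(d^2HS),\qquad\sum_k\big\langle q_k,((\widehat{\mathbb P}_k-\mathbb P)v_k)^2\big\rangle=\widetilde{\mathcal O}(dH\sqrt S).$$

**Gain Estimation.** The gain $g_k$ comes from evaluating $\pi_k$ in the estimated model. The gain $\tilde r_k$ adds a doubly robust correction (Dudík, Langford, and Li 2011) computed from the trajectory. Li and Tsuchiya (2026) use a related correction of model error in tabular MDPs. We offset its variance by a bonus propagated through the value function, following Luo, Wei, and Lee (2021).

Put $R=2H$, and let $\eta,\tau\le1/(4R)$ be positive parameters. Algorithm 2 omits the index $k$, and $G^+$ denotes the pseudoinverse.

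> **Algorithm 2: Gain estimation (linear MDPs)**
>
> 1. For $z\in\mathcal Z_h$, compute $U(z)=\mathbb E_{\widehat{\mathbb P},\pi}\big[\sum_{j=h}^Hu(z_j)\mid z_h=z\big]$. Set
> $$\alpha=\mathbf 1\{U\le1/(4R)\},\qquad\kappa=\mathbf 1\{U\le\tau\},\qquad\gamma=(\pi U)(s_1)+56\eta R^2.$$
> 2. Set $\varphi=\kappa\phi$ and $\psi=\pi\varphi-\varphi$. In each layer, find a distribution $\nu$ on $\mathcal Z_h$ such that $\Gamma_h=2d\,\mathbb E_\nu[\varphi\varphi^\top]$ satisfies $\varphi(z)\varphi(z)^\top\preceq\Gamma_h$ for all $z\in\mathcal Z_h$. Set
> $$G_h=\mathbb E_{\widehat{\mathbb P},\pi}[\varphi(z_h)\varphi(z_h)^\top]+\gamma\Gamma_h.$$
> 3. On $\mathcal Z_h$, set $\omega=\eta R^2\psi^\top G_h^+\psi$ and $o=(\alpha-\kappa)RU$. Define the bonus $b=o+\pi o+7\omega$ and the modified loss $\tilde\ell=\ell+1-b$.
> 4. With terminal value zero, compute $\widehat Q=\tilde\ell+\alpha\widehat{\mathbb P}\widehat V$, $\widehat V=\pi\widehat Q$ and $\hat r=\widehat V-\widehat Q$.
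> 5. Along the observed trajectory $z_1,\dots,z_H$, set $Y_H=0$ and $Y_h=\tilde\ell(z_{h+1})+\alpha(z_{h+1})Y_{h+1}$.
> 6. Output $g=\hat r-6\omega$ and $\tilde r=\hat r+\xi$, where
> $$\xi(z)=\psi(z)^\top G_h^+\varphi(z_h)\big(Y_h-\widehat{\mathbb P}\widehat V(z_h)\big),\qquad z\in\mathcal Z_h.$$
> 7. Update the model by (6), with target $v=\widehat V/R$.

The distribution in step 2 exists by the theorem of Kiefer and Wolfowitz (1960): every finite set in $\mathbb R^d$ carries a distribution $\nu$ with $xx^\top\preceq d\,\mathbb E_{y\sim\nu}[yy^\top]$ for all its elements $x$. Each episode requires dynamic programming and convex programs of size polynomial in $S$, $A$ and $d$.

The next lemma connects these gains to Theorem 1.

**Lemma 2.** *Algorithm 2 always satisfies (3), and its targets lie in $[0,1]$. Define*
$$\chi_k=\frac{d\tau^2\gamma_k}{\eta},\qquad\chi_k'=\frac H{4\eta}\big\langle q_k,((\widehat{\mathbb P}_k-\mathbb P)v_k)^2\big\rangle.$$
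*On the event of Lemma 1, there are functions $\Phi_k$ such that, for every comparator,*
$$\langle q_k-q_k^c,\ell_k\rangle\le\langle q_k^c,\Phi_k\rangle+7\eta R^2dH+\frac{5R^2}{\tau}\langle q_k,U_k^2\rangle,\tag{7}$$
*and, pointwise,*
$$\Phi_k\le f_k+4\eta R^2+\chi_k,\qquad\Phi_k\le g_k+\chi_k+\chi_k',\qquad g_k-f_k\le4\eta R^2+2\chi_k+\chi_k'.\tag{8}$$

Theorem 1 and the two lemmas yield the upper bound.

**Theorem 2.** *Let $1\le C\le\sqrt{\min\{S,K\}}$, and set*
$$\eta=\frac C{8\sqrt{dH^3K}},\qquad\tau=\min\Big\{\frac1{8H},\ \frac{d^2H^6S}{C\sqrt K}\Big\}.$$
*With probability at least $1-\zeta$, simultaneously for all comparator sequences, Algorithm 1 with Algorithm 2 has dynamic regret*
$$\widetilde{\mathcal O}\bigg(\sqrt{dH^3K}\Big(C+\frac{\min\{H+\bar P_K,\ dH^3\sqrt S\}}C\Big)+\sqrt{H^3K(H+\bar P_K)}+\mathrm{poly}(d,H)\frac{S^{5/2}}{C^3}\bigg).$$

**Remark 2.** Fix $d$ and $H$. Taking $C=\sqrt S$ replaces $S\sqrt K$ in (2) by $\sqrt{SK}$ for all $K\ge S$, and for smaller $K$ that bound is trivial. Taking $C=S^{1/4}$ replaces it by $S^{1/4}\sqrt K$ once $K\ge S^3$. Our dependence on $H$ is worse than that of (2).

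The lower bound holds already for $d=H=A=2$.

**Theorem 3.** *Let $d,H,A\ge2$ and $B\ge\sqrt2$. Let $m\ge1$ be an integer with $S\ge32m^2+H+1$, and let $R_0\ge m^{3/2}$. There are a random linear MDP, an adaptive environment, a fixed policy $\pi^0$ and a random comparator sequence with $\bar P_K\le4(m-1)$ such that every algorithm satisfies*
$$\mathbb E\big[\text{D-Reg}_K(\pi^0,\dots,\pi^0)\big]\ge R_0\qquad\text{or}\qquad\mathbb E\big[\text{D-Reg}_K(\pi_1^c,\dots,\pi_K^c)\big]\ge2^{-21}\frac{mK}{R_0}.$$

**Remark 3.** Theorem 3 assumes no relation between $K$ and $S$. Suppose $S\ge32H$ and an algorithm guarantees $c\sqrt{K(1+\bar P_K)}$ with $c\ge1$. Taking $R_0=2c\sqrt K$ and $m=\lfloor\min\{\sqrt S/8,K^{1/3}\}\rfloor$ gives $c=\Omega(\min\{S^{1/8},K^{1/12}\})$. Hence the polynomial dependence on $S$ in (2) cannot be removed against adaptive environments.

## The Price of Unknown Non-stationarity

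We now combine the two bounds. In this section $d,H\ge2$ are fixed, $A\ge2$, $B\ge\sqrt2$, $S\ge32H$ and $K\ge S^5$.

**Definition 1.** A nondecreasing function $F:[0,K]\to(0,\infty)$ is *attainable* if a single algorithm ensures $\mathbb E[\text{D-Reg}_K]\le F(P)$ for every $P\in[0,K]$, every linear MDP of the given size, every environment, and every possibly random comparator sequence with $\bar P_K\le P$.

**Theorem 4.** *Every attainable $F$ satisfies, for an absolute constant $c>0$ and all $P\in[0,K]$,*
$$F(P)\ge c\sqrt{K(1+P)},\qquad F(0)F(P)\ge cK\min\{P,\sqrt S\}.\tag{9}$$
*Conversely, if a nondecreasing $F$ satisfies (9) with $c=1$, then $F$ is attainable up to a factor polylogarithmic in $SAKB$.*

**Corollary 1.** *Up to such factors, the following hold.*

1. *For $c_1,c_2\ge1$, the bound $c_1\sqrt K+c_2\sqrt{KP}$ is attainable if and only if $c_1c_2\ge S^{1/4}$.*
2. *The smallest $c_1$ for which $c_1\sqrt{K(1+P)}$ is attainable is $S^{1/8}$.*
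3. *If the learner is given $P\le K$ with $\bar P_K\le P$, the minimax dynamic regret is $\sqrt{K(1+P)}$.*

**Remark 4.** Part 1 shows that no algorithm is best in both exploration and adaptation. Parts 2 and 3 show that knowing the non-stationarity is worth a factor $S^{1/8}$. This separates linear MDPs from linear mixture MDPs, where that knowledge is worth only logarithmic factors (Li, Zhao, and Zhou 2024b).

## Conclusion and Future Work

In adversarial linear MDPs, an unknown transition and an unknown non-stationarity are each cheap alone, but together they cost a power of the number of states. We characterized the resulting trade-off in $S$, $K$ and $\bar P_K$, up to logarithmic factors, for $K\ge S^5$.

The trade-off for shorter runs remains open, as does its exact dependence on $d$ and $H$. Our lower bound uses non-linear losses and an environment that observes past trajectories, and makes no claim when either is excluded.

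## Appendix: Proofs

### Proof of Theorem 1

We use two facts. First, iterates of Share started from the uniform distribution have entries in $[1/(nK),1]$, and $(1-1/K)^K\ge1/4$. Hence, for every item $i$ and interval $I\subseteq[K]$,
$$\sum_{k\in I}\log(1+t_k(i))\le\log(4nK)\le\iota,\tag{10}$$
where we used $n\le2SAK$.

The second fact converts interval bounds into path-length bounds (cf. Luo and Schapire 2015). Suppose $\sum_{k\in I}x_k(z)\le M$ for all intervals $I$ and all $z\in\mathcal Z_h$, where $M\ge0$. Then
$$\sum_k\langle q_k^c,x_k\rangle_h\le M(1+\bar P_{K,h}).\tag{11}$$
Indeed, split $\{k:q_k^c(z)>t\}$ into maximal intervals. The integral of their number over $t>0$ is $q_1^c(z)+\sum_{k\ge2}(q_k^c(z)-q_{k-1}^c(z))_+$. Apply the hypothesis on each interval, integrate over $t$, and sum over $z$.

Now fix a layer, an expert $i$ and an interval $I$, and let $t_k=\eta\langle y_{k,i},\tilde r_k\rangle_h$. Since $(1+t)^{-1}\le1-t+2t^2$ for $t\ge-1/2$, the product
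$$\prod_{k\in I}(1+t_k)^{-1}\exp\big(\mathbb E_k[t_k-2t_k^2]\big)$$
has expectation at most one. It therefore exceeds $e^\iota$ with probability at most $e^{-\iota}$. A union bound over at most $2HSAK^3$ choices costs at most $\zeta/2$. On the remaining event, (10) and Jensen's inequality give
$$\sum_{k\in I}\langle y_{k,i},f_k\rangle_h\le\frac1\eta\sum_{k\in I}\mathbb E_k[t_k-2t_k^2]\le\frac{2\iota}\eta.\tag{12}$$
Applying (12) to the point experts and using (11) proves (4).

For base-learner $i$, combine (10) with $\log(1+t)\ge t-t^2$ for $|t|\le1/2$. For all $z$ and $I$,
$$\sum_{k\in I}\big(g_k(z)-\langle y_{k,i},g_k\rangle_h-36H^2\eta_i\big)\le\iota/\eta_i.$$
By (11),
$$\sum_k\langle q_k^c-y_{k,i},g_k\rangle_h\le6H\big(2^i\iota(1+\bar P_{K,h})+2^{-i}K\big).$$
Since $1\le1+\bar P_{K,h}\le2K$, some $i$ in the pool makes this $\mathcal O(H\iota\sqrt{K(1+\bar P_{K,h})})$. Finally, (12) gives $\sum_k\langle y_{k,i},g_k\rangle_h\le2\iota/\eta+\sum_k\max_{\mathcal Z_h}(g_k-f_k)$. Adding the two bounds proves (5). ∎

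### Proof of Lemma 1

Fix a layer, and put
$$D_k=\mu_k-\mu^*,\qquad x_k=D_k\phi_k,\qquad X_k=\|x_k\|_2^2+\frac2{\sqrt S}(v_k^\top x_k)^2.$$
Both $\mu_k\phi_k$ and $\delta_k$ are distributions, and $\|v_k\|_2\le\sqrt S$. Thus $\|J_k(\mu_k\phi_k-\delta_k)\|_2^2\le(\sqrt2+1)^2\le6$.

Projection onto $\mathcal M$ does not increase the distance to $\mu^*$. Expanding the square in (6) gives
$$\|D_{k+1}\|_{\Lambda_{k+1}}^2\le\|D_k\|_{\Lambda_k}^2+\|x_k\|_2^2-2x_k^\top J_kx_k+Z_k+6\|\phi_k\|_{\Lambda_{k+1}^{-1}}^2,$$
where $Z_k=2\langle J_kx_k,\delta_k-\mu^*\phi_k\rangle$. The second and third terms on the right sum to $-X_k$.

Given $\ell_k$ and the history up to $z_{k,h}$, the variable $Z_k$ has mean zero. It lies in an interval of length at most $4\|J_kx_k\|_\infty\le8\|x_k\|_2\le8\sqrt{X_k}$. By Hoeffding's lemma, $\exp\big(\frac1{16}\sum_{j\le k}(Z_j-X_j/2)\big)$ is a supermartingale. So, with probability at least $1-e^{-\iota}$, we have $\sum_{j\le k}(Z_j-X_j/2)\le16\iota$ for all $k$. Moreover,
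$$\sum_k\|\phi_k\|_{\Lambda_{k+1}^{-1}}^2\le\log\frac{\det\Lambda_{K+1}}{\det\Lambda_1}\le d\iota,\qquad\|D_1\|_{\Lambda_1}^2\le4.$$
Summing the recursion yields, for all $k$,
$$\|D_{k+1}\|_{\Lambda_{k+1}}^2+\frac12\sum_{j\le k}X_j\le26d\iota.\tag{13}$$

The total variation claim follows from $\|D_k\phi\|_1\le\sqrt S\,\|D_k\|_{\Lambda_k}\|\phi\|_{\Lambda_k^{-1}}$. Inequality (13) also gives $\sum_k(v_k^\top x_k)^2\le26d\iota\sqrt S$. Since $\min\{1,\|\phi_k\|_{\Lambda_k^{-1}}^2\}\le2\|\phi_k\|_{\Lambda_{k+1}^{-1}}^2$, we have $\sum_ku_k(z_{k,h})^2\le52Sd^2\iota^2$.

It remains to pass to conditional expectations. A variable $T_k\in[0,1]$ satisfies $\mathbb E_ke^{-T_k}\le e^{-\mathbb E_kT_k/2}$. Hence $\sum_k\mathbb E_kT_k\le2\sum_kT_k+2\iota$ with probability at least $1-e^{-\iota}$. Apply this to the last two sums and add over layers. The total failure probability is at most $3He^{-\iota}\le\zeta/2$. ∎

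### Proof of Lemma 2

We omit the index $k$.

**Step 1: ranges.** Since $\varphi\varphi^\top\preceq G_h/\gamma$, the vectors $\varphi$ and $\psi$ of layer $h$ lie in the range of $G_h$, and
$$\|\varphi\|_{G_h^+}^2\le1/\gamma,\qquad\|\psi\|_{G_h^+}^2\le4/\gamma.$$
Thus $\omega\le1/14$. Also $0\le o\le1/4$, so $b\in[0,1]$ and $\tilde\ell\in[0,2]$. It follows that $\widehat Q,\widehat V,Y_h\in[0,R]$, that $|\hat r|\le R$, and that $|\eta\xi|\le2\eta R/\gamma\le1/4$. Together with $\pi\hat r=0$ and $\pi\psi=0$, this proves (3). The target $\widehat V/R$ lies in $[0,1]$ and does not depend on the current trajectory.

From now on we work on the event of Lemma 1.

**Step 2: model error.** Define the true values $Q=\tilde\ell+\alpha\mathbb PV$ and $V=\pi Q$, with terminal value zero. Put
$$r=V-Q,\qquad e_h=\mu_h^{*\top}V-\mu_h^\top\widehat V,\qquad\Sigma_h=\mathbb E_k[\varphi(z_h)\varphi(z_h)^\top].$$

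Couple the trajectories of $\pi$ under $\mathbb P$ and $\widehat{\mathbb P}$ one step at a time. Started from $z$, their laws have total variation distance at most $U(z)$. The number $\phi(z)^\top e_h$ is the difference of the means of $Y_h\in[0,R]$ under these laws. Hence
$$|\phi(z)^\top e_h|\le RU(z).\tag{14}$$
Started from $s_1$, the distance is at most $(\pi U)(s_1)\le\gamma$. Because $0\preceq\varphi\varphi^\top\preceq\Gamma_h$, this gives
$$0\preceq G_h-\Sigma_h\preceq2\gamma\Gamma_h.\tag{15}$$
By (14), $|\varphi^\top e_h|\le R\tau$ on $\mathcal Z_h$. Therefore
$$\|e_h\|_{G_h-\Sigma_h}^2\le4\gamma dR^2\tau^2=4\eta R^2\chi.\tag{16}$$

Next, under $\mathbb P$ and $\pi$,
$$\phi(z_h)^\top e_h=(\mathbb P-\widehat{\mathbb P})\widehat V(z_h)+\mathbb E\big[\alpha(z_{h+1})\phi(z_{h+1})^\top e_{h+1}\mid z_h\big]$$
for $h<H$, and $e_H=0$. Unroll this identity and apply the Jensen and Cauchy–Schwarz inequalities to obtain
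$$\|e_h\|_{\Sigma_h}^2\le H\big\langle q,((\mathbb P-\widehat{\mathbb P})\widehat V)^2\big\rangle=4\eta R^2\chi'.\tag{17}$$

**Step 3: proof of (8).** Let $\Phi=r-b$, and put $r^\circ=\hat r+\psi^\top e_h$ on $\mathcal Z_h$. Since $Q-\widehat Q=\alpha\phi^\top e_h$, inequality (14) gives $|r-r^\circ|\le o+\pi o$. Hence
$$\Phi\le r^\circ-7\omega.\tag{18}$$
For every $t\ge0$ we have $t\|\psi\|_{G_h^+}\le\omega+t^2/(4\eta R^2)$. By (16) and (17),
$$|\hat r-r^\circ|\le\|\psi\|_{G_h^+}\|e_h\|_{G_h}\le\omega+\chi+\chi'.\tag{19}$$

The correction has mean $\mathbb E_k\xi=\psi^\top G_h^+\Sigma_he_h$. By Cauchy–Schwarz for the form $G_h-\Sigma_h\preceq G_h$,
$$|\mathbb E_k\tilde r-r^\circ|=|\psi^\top G_h^+(G_h-\Sigma_h)e_h|\le\|\psi\|_{G_h^+}\|e_h\|_{G_h-\Sigma_h}\le\omega+\chi.$$
By (15), $\mathbb E_k\xi^2\le R^2\psi^\top G_h^+\Sigma_hG_h^+\psi\le\omega/\eta$. So $2\eta\,\mathbb E_k\tilde r^2\le4\eta R^2+4\omega$, and therefore
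$$r^\circ-5\omega\le f+4\eta R^2+\chi.\tag{20}$$
The first inequality in (8) follows from (18) and (20), the second from (18) and (19), and the third from (19) and (20).

**Step 4: proof of (7).** Every occupancy measure $q'$ of the true MDP satisfies
$$V(s_1)=\langle q',V-\mathbb PV\rangle=\langle q',\,r+\tilde\ell-(1-\alpha)\mathbb PV\rangle.$$
Apply this to $q$ and $q^c$, and subtract. Since $\langle q,r\rangle=0$, $\langle q-q^c,1\rangle=0$ and $0\le V\le R$,
$$\langle q-q^c,\ell\rangle\le\langle q^c,\Phi\rangle+\langle q,\ 7\omega+2o+R(1-\alpha)\rangle.$$

A variance is at most the corresponding second moment, so (15) gives $\langle q,\omega\rangle_h\le\eta R^2\operatorname{tr}(G_h^+\Sigma_h)\le\eta R^2d$. The definitions of $\alpha$ and $\kappa$ give $o\le RU^2/\tau$ and $1-\alpha\le4RU^2/\tau$. As $R\ge2$, this proves (7). ∎

### Proof of Theorem 2

We work on the events of Theorem 1 and Lemma 1. Define $U_k^*$ like $U_k$, with the expectation taken under $\mathbb P$. The coupling in Step 2 also bounds the total variation distance by $U_k^*$. The sum of the widths along a trajectory lies in $[0,H]$, so $U_k\le(H+1)U_k^*$. By Jensen's inequality, in every layer,
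$$\langle q_k,U_k^2\rangle_h\le(H+1)^2H\langle q_k,u_k^2\rangle.$$
Lemma 1, Cauchy–Schwarz and $C\le\sqrt S$ now give
$$\sum_k\langle q_k,U_k^2\rangle=\widetilde{\mathcal O}(d^2H^5S),\qquad\sum_k\gamma_k=\widetilde{\mathcal O}(dH^2\sqrt{SK}),\qquad\sum_k\chi_k'=\widetilde{\mathcal O}\Big(\frac{dH^2\sqrt S}{\eta}\Big).$$

We bound $\sum_k\langle q_k^c,\Phi_k\rangle$ in two ways. The first uses (4) and the first inequality in (8). The second uses (5) and the other two. Sum over layers, take the smaller bound, and substitute in (7):
$$\text{D-Reg}_K\le\widetilde{\mathcal O}\bigg(\eta dH^3K+\frac{\min\{H+\bar P_K,dH^3\sqrt S\}}\eta+\sqrt{H^3K(H+\bar P_K)}+\frac{d^2H^7S}\tau+\frac{d^2H^3\tau^2\sqrt{SK}}\eta\bigg).$$

With the stated parameters, the fourth term is at most $HC\sqrt K+8d^2H^8S$, and the fifth is at most $\mathrm{poly}(d,H)S^{5/2}/C^3$. Since $S\le S^{5/2}/C^3$, the theorem follows. ∎

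### Proof of Theorem 3

The notation in this proof is local. Set
$$n=16m^2,\qquad\rho=\frac1{8\sqrt m},\qquad\Delta=\frac{2^{-15}m}{R_0},\qquad\lambda=\frac\Delta\rho\le\frac12,\qquad\epsilon=\frac\Delta{64}.$$

**Step 1: the MDP.** Draw $\theta$ uniformly from $\{\pm1\}^n$. At $s_1$, the *safe* action leads to a state $s_\circ$. The *risky* action leads to $(i,x)\in[n]\times\{\pm1\}$ with probability $(1+\lambda\theta_ix)/(2n)$. These two actions have the first two basis vectors as features.

Each later layer has one reachable state, and all pairs after the first layer have the first basis vector as feature. Additional actions at $s_1$ copy the safe action, additional states are unreachable, and additional coordinates are zero. This is a linear MDP with $B=\sqrt2$.

**Step 2: the environment.** There are at most $m$ phases. Each has a hidden sign $\sigma$ and a vector $w\in\{\pm1\}^n$. The *public information* consists of the learner's randomness, past trajectories, all vectors $w$ drawn so far, and the signs of finished phases. The losses will be functions of this information, so it contains everything the learner sees.

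At the start of a phase, let $\bar\theta$ be the posterior mean of $\theta$. Draw $\sigma$ uniformly from $\{\pm1\}$. Then draw the coordinates of $w$ independently, with
$$\Pr(w_i=y\mid\theta,\sigma)=\tfrac12\big(1+\rho\sigma y(\theta_i-\bar\theta_i)\big).$$

Given the signs, every likelihood factor involves a single coordinate of $\theta$, and the learner's action probabilities cancel in Bayes' rule. So the coordinates of $\theta$ remain independent given the public information and $\sigma$. In particular, after averaging over $\theta$, the vector $w$ is uniform for either sign.

Let $p$ be the public posterior probability that $\sigma=1$. It starts each phase at $1/2$. A phase *exits* after the first episode that leaves $|p-1/2|\ge1/4$. The next phase then begins, except that phase $m$ continues until the end.

Let $\theta^\pm$ be the current posterior mean of $\theta$ given also $\sigma=\pm1$. Give every action at $(i,x)$ the loss $\frac12+\frac14w_ix$. Given the public information and $\sigma=\pm1$, the expected loss of the risky action is then
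$$L^\pm=\frac12+\frac\lambda{4n}\langle w,\theta^\pm\rangle.$$
Give $s_\circ$ the loss $pL^++(1-p)L^--\epsilon$, which lies in $[0,1]$. All other losses are zero.

The policy $\pi^0$ is always safe. The comparator is risky exactly when $\sigma=-1$, and uses one fixed action after the first layer. Thus $\bar P_K\le4(m-1)$.

Let $N$ count the learner's risky actions. Its expected regret against $\pi^0$ is exactly $\epsilon\,\mathbb EN\ge0$. Assume this is less than $R_0$. Then
$$\Delta^2\,\mathbb EN\le64R_0\Delta=2^{-9}m.\tag{21}$$

**Step 3: the posterior.** Let $t_i$ be the mean obtained by updating the start-of-phase law of $\theta_i$ with the current phase's transitions only, omitting the likelihood of $w$. Bayes' rule gives
$$\theta_i^\pm=t_i\pm\frac{\rho w_i(1-t_i^2)}{1\pm\rho w_i(t_i-\bar\theta_i)}.$$
Since $\rho\le1/8$ and $|t_i-\bar\theta_i|\le2$,
$$|\theta_i^\pm-t_i|\le\tfrac16,\qquad2\rho(1-t_i^2)\le w_i(\theta_i^+-\theta_i^-)\le3\rho.\tag{22}$$

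**Step 4: few phases exit.** Within a phase, $p$ is a martingale that moves only on risky actions. On observing $(i,x)$, it changes in absolute value by at most
$$p(1-p)\frac{\lambda|\theta_i^+-\theta_i^-|}{1-\lambda}\le\frac32\Delta.$$
An exit requires a squared displacement of at least $1/16$. By orthogonality of martingale increments, the expected number of exits is at most $36\Delta^2\,\mathbb EN$. By (21) and Markov's inequality, all $m$ phases exit with probability at most $36/512$.

**Step 5: the transition stays uncertain.** Over the whole interaction, $\theta^\sigma$ is a martingale started at zero, in the public filtration enlarged by the current sign. At the start of a phase, each coordinate moves by at most $\rho$. On a risky action, only one coordinate moves, by at most $\lambda/(1-\lambda)\le2\lambda$. Doob's inequality and (21) give
$$\Pr\big(\max\|\theta^\sigma\|_2^2>n/4\big)\le4m\rho^2+\frac{16\lambda^2\,\mathbb EN}n\le\frac1{16}+\frac18.$$

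Together with Step 4, this gives an event of probability at least $2/3$ on which every episode starts with $|p-1/2|<1/4$ and $\|\theta^\sigma\|_2\le\sqrt n/2$. On this event, (22) gives $\|t\|_2\le2\sqrt n/3$.

**Step 6: the comparator's gain.** Given the public information, the comparator's expected gain over $\pi^0$ in one episode is
$$p(1-p)(L^+-L^-)-(1-p)\epsilon.$$
By (22), $L^+-L^-\ge\frac\Delta2(1-\|t\|_2^2/n)$. This is always nonnegative, and it is at least $\Delta/4$ on the event of Step 5. The expected gain per episode is therefore at least
$$\frac23\cdot\frac3{16}\cdot\frac\Delta4-\epsilon=\frac\Delta{64}.$$
The learner's expected regret against $\pi^0$ is nonnegative. Hence its expected dynamic regret is at least $K\Delta/64=2^{-21}mK/R_0$. ∎

### Proofs of Theorem 4 and Corollary 1

**Necessity.** The first condition in (9) is the usual two-expert bound. Let all actions lead to the same states. At $s_1$, give two actions independent fair-coin losses, and let any other actions copy one of them. Split the episodes into $j=\lfloor P/2\rfloor+1$ nearly equal blocks. Following the better action in each block has path length at most $P$, and the learner's expected regret against it is $\Omega(\sqrt{Kj})$.

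For the second condition, apply Theorem 3 with
$$m=\min\big\{\lfloor P/4\rfloor+1,\ \lfloor\sqrt S/8\rfloor\big\},\qquad R_0=F(0)+\sqrt K.$$
Its hypotheses hold because $S\ge32H$ and $m^{3/2}\le S^{3/4}\le\sqrt K$. Attainability rules out its first alternative, so $F(P)\ge2^{-21}mK/R_0$. Finally, $m\ge\min\{P,\sqrt S\}/16$, and $R_0=\mathcal O(F(0))$ by the first condition.

**Sufficiency.** Apply Theorem 2 with $\zeta=1/K$ and $C=\min\{F(0)/\sqrt K,\ S^{1/4}\}\ge1$. Since $S^{5/2}\le\sqrt K$, the expected regret is
$$\widetilde{\mathcal O}\Big(C\sqrt K+\frac{\sqrt K\min\{P,\sqrt S\}}C+\sqrt{K(1+P)}\Big).\tag{23}$$
The first and last terms are at most $F(P)$. If $C=F(0)/\sqrt K$, so is the middle term, by (9). If $C=S^{1/4}$, the middle term is at most $\sqrt{KP}$, because $\min\{P,\sqrt S\}\le S^{1/4}\sqrt P$. This proves Theorem 4.

**The corollary.** If $c_1c_2\ge S^{1/4}$, the last inequality shows that $c_1\sqrt K+c_2\sqrt{KP}$ satisfies (9) with $c=1$. Conversely, (9) at $P=\sqrt S$ gives $c_1^2+c_1c_2S^{1/4}=\Omega(\sqrt S)$. Since $c_1\le c_1c_2$, this forces $c_1c_2=\Omega(S^{1/4})$, proving part 1. Part 2 is the case $c_1=c_2$. For part 3, use (23) with $C=\min\{\sqrt{1+P},S^{1/4}\}$, together with the two-expert lower bound. ∎
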